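# Superexponential Excess-Risk Peaks via Cooperation of Two Learners, with Application to Ensemble Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion adaptation with a small constant step-size has small expected excess risk. We study what remains of this guarantee along a sample path when the nodes learn weights for $M$ binary experts under the square loss. For $M\ge16$ a power of two, we construct two i.i.d. data sources with the same risk function and condition number one. A learner working alone on either source never has excess risk above $9/4$. On any strongly connected network containing both sources, even one with two nodes, diffusion almost surely has excess risk above $(cM/\log M)^M$ infinitely often. Both statements hold from zero initial weights for every step-size $\mu\le1/(2M)$. An upper bound for this range shows that the order $M^{(1+o(1))M}$ is the worst possible. The lower bound also holds in expectation for suitable stationary, dependent data with the same marginals. A second example has exponential peaks although every minimum-norm least-squares fit to the pooled data has excess risk $O(M^2)$.

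## 1 Introduction

A network that keeps learning must act on every estimate it produces. It is therefore useful to know how bad the estimates can become, and whether cooperation improves this worst case as it improves the average.

In [1], Towfic, Chen, and Sayed apply constant step-size diffusion to the weighting of trained experts, and state that the asymptotic expected excess risk is $O(\mu)$ on any connected network. In [2], they show that diffusion does no worse on average than non-cooperative learning when the risks are identical, the combination matrix is doubly stochastic, and the step-size is small. The gain from cooperation is quantified further in [3, 4]. In [5], high-probability guarantees are obtained for strongly convex costs with time-varying step-sizes.

For a single learner, the behavior of individual trajectories has a long history. Poorly exciting inputs can make least-mean-squares weights drift [6]. When the samples come from a finite set, perceptron and projection methods remain bounded [7, 8, 9], and quantitative bounds appear in [10, 11]. In [12], building on [13], sign matrices are constructed whose inverses have size $M^{(1/2+o(1))M}$. A learner that receives the rows of such a matrix can be driven to weights of that size. These results do not say whether a few learners, each safe on its own, can endanger one another.

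In this work, we show that two are enough to reach the worst exponent. The main step is to construct two Hadamard matrices whose rows together contain a matrix with the same order of ill-conditioning, $M^{(1/2+o(1))M}$, as in [12]. Our lower-order term is weaker than the one in [12]. The new feature is that the rows split into two orthogonal families. As a consequence, the guarantee of [1] has no almost-sure counterpart below $M^{(1-o(1))M}$, however small the step-size. Nor does it extend uniformly to stationary data. In both senses the comparison in [2] is reversed.

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the main example and the upper bound, and Section 5 compares diffusion with batch learning. Norms are Euclidean, $e_j$ is the $j$-th coordinate vector, and $x(j)$ is the $j$-th entry of $x$. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. One exists for every order that is a power of two.

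## 2 Problem Formulation

At time $i$, node $k\in\{1,\dots,N\}$ observes the votes $h_{k,i}\in\{\pm1\}^M$ of the experts and a label $y_k(i)\in\{\pm1\}$. We call a vector of votes a *pattern*. As in [1], the risks have a common minimizer $w^o$, and the risk and network excess risk are

$$J_k(w)\triangleq\mathbb E\,(y_k(i)-h_{k,i}^{\mathsf T}w)^2,\qquad ER(i)\triangleq\frac1N\sum_{k=1}^N\big[J_k(w_{k,i})-J_k(w^o)\big],\tag{1}$$

where $w_{k,i}$ is the estimate at node $k$. The quantity bounded in [1] is $\limsup_i\mathbb E\,ER(i)$. We study the *peak* $\limsup_iER(i)$.

## 3 Diffusion Optimization

We use the strategy of [1] with the exact gradient of the square loss. The factor 2 below can be absorbed into the step-size.

**Algorithm 1 (Diffusion Adaptation [1]).** Choose $a_{\ell k}\ge0$ with $\sum_\ell a_{\ell k}=1$, and set $w_{k,0}=0$. For $i\ge1$, compute

$$\psi_{k,i}=w_{k,i-1}+2\mu\,h_{k,i}\big(y_k(i)-h_{k,i}^{\mathsf T}w_{k,i-1}\big),\tag{2}$$

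$$w_{k,i}=\sum_\ell a_{\ell k}\psi_{\ell,i}.\tag{3}$$

The non-cooperative strategy replaces (3) by $w_{k,i}=\psi_{k,i}$. Throughout the paper,

$$0<\mu\le\frac1{2M}.\tag{4}$$

Step (2) then moves the estimate toward the hyperplane $h_{k,i}^{\mathsf T}w=y_k(i)$ without crossing it.

## 4 Excess Risk Analysis

A *design* is a set of $M$ mutually orthogonal patterns, that is, the rows of a Hadamard matrix. Our examples satisfy two assumptions.

**Assumption 1.** *The matrix $[a_{\ell k}]$ is irreducible. Each node has type 1 or type 2, and both types occur.* □

**Assumption 2.** *The samples are independent over nodes and time. A node of type $\theta$ draws $h$ uniformly from a design $\mathcal H_\theta$. Given $h$, the label equals the vote $h(1)$ of the first expert with probability $3/4$.* □

Since $\mathbb E\,hh^{\mathsf T}=I$, all nodes have the same risk,

$$J_k(w)=\tfrac34+\|w-w^o\|^2,\qquad w^o=e_1/2.$$

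The hypotheses of [1] hold with $\lambda_{\min}=\lambda_{\max}=2$, $\alpha=4(M-1)$, and $\sigma_v^2=3M$. Its step-size condition becomes $\mu<1/M$. Expanding (2) gives

$$\mathbb E\|\psi_{k,i}-w^o\|^2=(1-4\mu+4\mu^2M)\,\mathbb E\|w_{k,i-1}-w^o\|^2+3M\mu^2.$$

By (4) and convexity, it follows that

$$\limsup_{i\to\infty}\mathbb E\,ER(i)\le\tfrac32M\mu.\tag{5}$$

A non-cooperative learner is also safe on every sample path. An update with pattern $h$ replaces $h^{\mathsf T}w$ by a convex combination of itself and the label. It leaves the predictions on the other patterns of the design unchanged. Hence $\|w\|^2=M^{-1}\sum_{h\in\mathcal H_\theta}(h^{\mathsf T}w)^2\le1$, and

$$ER(i)\le9/4\quad\text{for all }i\qquad\text{[no cooperation]}.\tag{6}$$

Our main result is that cooperation destroys this property.

**Theorem 1 (Peak under Cooperation).** *Let $M=nL$, where $n,L\ge4$ are powers of two. There are designs $\mathcal H_1,\mathcal H_2$ such that, under Assumptions 1 and 2 and for every step-size satisfying (4), Algorithm 1 has*

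$$\limsup_{i\to\infty}ER(i)\ \ge\ \Gamma\triangleq\frac{(n-1)^{(n-1)(L-2)}}{n^2L}\qquad\text{almost surely}.\tag{7}$$

*For every power of two $M\ge16$, one can choose $n,L$ so that $\Gamma>(cM/\log M)^M$, where $c>0$ is an absolute constant.*

For example, with 64 experts and $n=L=8$, the peak exceeds $10^{32}$.

### 4.1 Attainable estimates

A *string* is a finite sequence of network samples in which each node receives patterns from its own design and labels in $\{\pm1\}$. Let $c_k(\omega)$ be the estimate at node $k$ after the string $\omega$, starting from zero.

Call $u\in\mathbb R^M$ *attainable* if, for every $\delta>0$, some random string of fixed length satisfies $\|\mathbb E\,c_k(\omega)-u\|<\delta$ for all $k$. The string may have any distribution. The attainable set is closed and contains zero.

The first lemma says that diffusion solves consistent linear equations. This mechanism is well known; see, for example, [14].

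**Lemma 1.** *Let Assumption 1 hold. Let $S_\theta\subseteq\mathcal H_\theta$ be nonempty for $\theta=1,2$, let $b:S_1\cup S_2\to[-1,1]$, and suppose that*

$$U=\{w:\ h^{\mathsf T}w=b(h)\text{ for all }h\in S_1\cup S_2\}$$

*is nonempty. Let $\nu_\theta$ be the law under which $h$ is uniform on $S_\theta$ and $y\in\{\pm1\}$ has conditional mean $b(h)$.*

*(a) Orthogonal projection onto $U$ preserves attainability.*

*(b) If $U$ is a single point and nodes of type $\theta$ draw independent samples from $\nu_\theta$, then all mean estimates converge to that point, uniformly over bounded sets of initial states.*

*Proof.* Let $V$ be the span of $S_1\cup S_2$, and fix $u'\in U$. With independent samples from the laws $\nu_\theta$, the mean errors $m_{k,i}=\mathbb E\,w_{k,i}-u'$ satisfy

$$m_{k,i}=\sum_\ell a_{\ell k}(I-\eta_\ell\Pi_\ell)\,m_{\ell,i-1}.\tag{8}$$

Here, for a node $\ell$ of type $\theta$, the matrix $\Pi_\ell$ is the orthogonal projector onto the span of $S_\theta$, and $\eta_\ell=2\mu M/|S_\theta|\in(0,1]$. The map (8) preserves $V^N$ and does not increase $\max_k\|m_k\|$.

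We claim that its spectral radius on $V^N$ is less than one. Suppose that $(m_k)$ is a complex eigenvector with eigenvalue $|\lambda|\ge1$, and choose $k$ with $\|m_k\|$ maximal. Strict convexity of the norm forces $|\lambda|=1$, and it forces $\Pi_\ell m_\ell=0$ and $m_\ell=\lambda m_k$ whenever $a_{\ell k}>0$. Repeating the argument along paths gives $\Pi_\ell m_k=0$ for every $\ell$, by irreducibility. Both types occur, so $m_k\perp V$, a contradiction. This proves the claim and (b).

For (a), let $u$ be attainable and let $u'$ be its projection onto $U$. Since $u-u'\in V$, means that all start at $u$ converge to $u'$. Append sufficiently many fresh samples from the laws $\nu_\theta$ to a random string that approximates $u$. The initial approximation error is not enlarged by (8), so $u'$ is attainable. □

**Lemma 2.** *Under Assumption 2, if $u$ is attainable, then $\limsup_iER(i)\ge\|u\|^2$ almost surely.*

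*Proof.* Assume $u\ne0$ and fix $0<\delta<\|u\|$. By Jensen's inequality, some deterministic string $\omega$ of length $T$ satisfies

$$\frac1N\sum_k\|c_k(\omega)\|^2\ge(\|u\|-\delta)^2.$$

For fixed patterns, the recursion is jointly linear in the initial state and the labels. From an arbitrary state, $\omega$ therefore produces estimates $x_k+c_k(\omega)$, and the same string with negated labels produces $x_k-c_k(\omega)$. By the parallelogram identity, one of the two outcomes has excess risk at least $(\|u\|-\delta)^2$.

Each consecutive block of $T$ steps thus ends at or above this level with conditional probability at least $(4M)^{-NT}$, given the past. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. Let $\delta\to0$ along a sequence. □

### 4.2 Proof of Theorem 1

We divide the weights into $L$ registers of length $n$, arranged in a ring. The two types alternately impose equations between neighboring registers. Almost every link multiplies the norm by $\sqrt{n-1}$, and a full turn shifts the coordinates by one place. A signal can then travel around the ring $n-1$ times.

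**Registers.** Let $g_1,\dots,g_L$ be the rows of a Hadamard matrix of order $L$, with indices taken modulo $L$. Write

$$w=\frac1L\sum_{\ell=1}^Lx_\ell\otimes g_\ell,\qquad x_\ell\in\mathbb R^n,\qquad\|w\|^2=\frac1L\sum_\ell\|x_\ell\|^2.$$

If $p,q\in\{0,\pm1\}^n$ have complementary supports, then $h=p\otimes g_\ell+q\otimes g_{\ell+1}$ is a pattern, and

$$h^{\mathsf T}w=p^{\mathsf T}x_\ell+q^{\mathsf T}x_{\ell+1}.$$

A *junction* is a $2n\times2n$ matrix with orthogonal rows, each of the form $(p^{\mathsf T},q^{\mathsf T})$ for such a pair. Placed at position $\ell$, it gives $2n$ orthogonal patterns.

We place one junction at every position. Let $\mathcal H_1$ collect the patterns at odd positions and $\mathcal H_2$ those at even positions. Junctions of equal parity involve disjoint registers, so both sets are designs.

**Amplifying junctions.** We use the classical doubling construction of skew conference matrices:

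$$C_1=0,\qquad C_{2m}=\begin{bmatrix}C_m&C_m+I\\C_m-I&-C_m\end{bmatrix}.$$

By induction, $C=C_n$ has zero diagonal and $\pm1$ entries elsewhere, with $C^{\mathsf T}=-C$ and $C^2=-(n-1)I$. Consequently

$$\begin{bmatrix}C&-I\\-I&C\end{bmatrix}\tag{9}$$

has Gram matrix $nI$ and is a junction. Its top $n$ patterns annihilate $w$ exactly when $x_{\ell+1}=Cx_\ell$.

**Shifting junctions.** Let $Pe_j=e_{j+1}$, with indices modulo $n$. For $s\in\{-1,2\}$, there is a set $E$ of $n/2$ indices such that $E+s$ is its complement. For $s=-1$, take the even indices. For $s=2$, take the indices congruent to 0 or 1 modulo 4.

Let $K$ be block diagonal with respect to $E$ and its complement, with Hadamard blocks of order $n/2$. Corresponding rows of $K$ and $KP^s$ have complementary supports, and $KK^{\mathsf T}=(n/2)I$. Hence

$$\begin{bmatrix}KP^s&-K\\KP^s&K\end{bmatrix}\tag{10}$$

is a junction. Its top $n$ patterns annihilate $w$ exactly when $x_{\ell+1}=P^sx_\ell$.

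**The equations.** Place (9) at positions $1,\dots,L-2$. Place (10) at position $L-1$ with $s=2$, and at position $L$ with $s=-1$. Impose $h^{\mathsf T}w=0$ for the top $n$ rows of every junction, except for row $n$ at position $L-2$. These $M-1$ equations read

$$\begin{aligned}
x_{\ell+1}&=Cx_\ell &&(1\le\ell\le L-3),\\
x_{L-1}(j)&=(Cx_{L-2})(j)&&(1\le j<n),\\
x_L&=P^2x_{L-1},\qquad x_1=P^{-1}x_L.
\end{aligned}$$

The last line gives $x_1=Px_{L-1}$, so $x_1$ determines every register. Since $L$ is even, $C^{L-2}=\gamma I$ with $\gamma=(1-n)^{(L-2)/2}$. The only conditions on $x_1$ are therefore

$$x_1(j+1)=\gamma\,x_1(j),\qquad1\le j<n.$$

Finally, impose $h^{\mathsf T}w=1$ for row $n+1$ of the junction at position 1. This says

$$1=-x_1(1)+(Cx_2)(1)=-n\,x_1(1).$$

The resulting $M$ equations use $M/2+1$ patterns of $\mathcal H_1$ and $M/2-1$ patterns of $\mathcal H_2$. They have a unique solution $u^\star$, for which $x_1(j)=-\gamma^{j-1}/n$. Thus

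$$\|u^\star\|^2\ge\frac{\gamma^{2(n-1)}}{n^2L}=\Gamma.$$

Lemma 1(a) shows that $u^\star$ is attainable, and Lemma 2 gives (7).

For the last claim, choose the power of two $L$ with $\log_2M\le L<2\log_2M$. Then $n=M/L\ge4$ and $(2n+L)\ln n=O(M)$, so

$$\ln\Gamma\ge(M-2n-L)\ln(n-1)-\ln(nM)\ge M\ln\frac M{\log_2M}-O(M).\qquad\square$$

### 4.3 Optimality of the exponent

The next bound belongs to the single-learner theory of [7, 8, 10]. We include a proof because step (3) requires a convex invariant.

**Theorem 2 (Sure Upper Bound).** *Let $M\ge4$ and let (4) hold. For any combination weights and any sequence of patterns and labels, Algorithm 1 satisfies*

$$\|w_{k,i}\|^2\le4M(M/4)^M.$$

*Consequently, $ER(i)\le9M^2(M/4)^M$ for any data distributions in (1).*

*Proof.* Let $W$ range over the finitely many subspaces spanned by patterns, including $\{0\}$. If $\dim W=d$, let $v(W)$ be the smallest $d$-dimensional volume of a parallelepiped formed by a basis of patterns of $W$. Put $v(\{0\})=1$.

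Hadamard's inequality gives $v(W)\le M^{d/2}$. For $d\ge1$, the Cauchy–Binet formula gives $v(W)\ge2^{d-1}$, since the determinant of a $d\times d$ sign matrix is divisible by $2^{d-1}$. Define

$$\rho(W)=\frac{d\,M^{(d-1)/2}}{v(W)},\qquad\Phi(w)=\max_W\big\{\operatorname{dist}(w,W)^2+\rho(W)^2\big\}.$$

The function $\Phi$ is convex and satisfies $\Phi(w)\ge\|w\|^2$. Also, $\Phi(0)\le M^2(M/4)^{M-1}=4M(M/4)^M$.

Fix a sample $(h,y)$ and a point $w$. We show that every term attaining the maximum in $\Phi(w)$ has nonpositive derivative in the direction $(y-h^{\mathsf T}w)h$. If its subspace $W$ contains $h$, the derivative is zero.

Otherwise, let $\Pi$ be the orthogonal projector onto $W$, and put

$$\Delta=\|h-\Pi h\|,\quad\xi=(h-\Pi h)^{\mathsf T}w,\quad W'=W+\mathbb Rh,\quad\rho=\rho(W),\quad\rho'=\rho(W').$$

Since $v(W')\le\Delta\,v(W)$, we have

$$\Delta\rho'\ge\frac{(d+1)M^{d/2}}{v(W)}\ge\sqrt M\rho+1.$$

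Comparing the term for $W$ with those for $\{0\}$ and $W'$ gives $\|\Pi w\|\le\rho$ and $\xi^2\ge\Delta^2(\rho'^2-\rho^2)$. Therefore

$$\xi^2\ge(\sqrt M\rho+1)^2-\Delta^2\rho^2\ge\big(\sqrt{M-\Delta^2}\,\rho+1\big)^2\ge(y-h^{\mathsf T}\Pi w)^2.$$

The derivative in question is $2\xi(y-h^{\mathsf T}\Pi w-\xi)$, which is thus nonpositive.

It follows that $\Phi$ does not increase along the segment from $w$ to its projection onto $h^{\mathsf T}w=y$. By (4), step (2) stays on this segment. By convexity, step (3) does not increase the largest value of $\Phi$ in the network. Hence $\|w_{k,i}\|^2\le\Phi(0)$. The bound on $ER(i)$ follows from $0\le J_k(w)\le(1+\sqrt M\|w\|)^2$. □

### 4.4 Dependent data

The noise model in [1] requires the gradient to be unbiased given the past. If only the marginal law of each sample is kept, the peaks can dominate the expectation as well.

**Corollary 1 (Stationary Data).** *Take the designs of Theorem 1, a network satisfying Assumption 1, and a step-size satisfying (4). There is a stationary data process, driven by a hidden two-state Markov chain, in which every sample has the marginal law of Assumption 2 and*

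$$\liminf_{i\to\infty}\mathbb E\,ER(i)\ge\Gamma/20.$$

*The switching rate depends on $M$, the network, and $\mu$. Non-cooperative learners still satisfy (6).*

*Proof.* Let $D_\theta$ be the law in Assumption 2, and let $\nu_\theta$ be the law in Lemma 1 for the equations defining $u^\star$. Every sample in $\mathcal H_\theta\times\{\pm1\}$ has $D_\theta$-probability at least $1/(4M)$ and $\nu_\theta$-probability at most $1/(M/2-1)\le3/M$. Hence

$$D_\theta=\tfrac1{12}\nu_\theta+\tfrac{11}{12}\nu'_\theta$$

for some law $\nu'_\theta$.

Start the hidden chain from the distribution $(1/12,11/12)$. At each step, redraw its state from this distribution with probability $\varepsilon$, and otherwise keep it. Given the chain, draw all samples independently, from $\nu_\theta$ in the first state and from $\nu'_\theta$ in the second.

Fix a small $\delta>0$. By Theorem 2 and Lemma 1(b), there is a $T$ such that $T$ consecutive steps in the first state bring all conditional means within $\delta$ of $u^\star$, whatever happened earlier. Jensen's inequality gives, for $i\ge T$,

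$$\mathbb E\,ER(i)\ge\tfrac1{12}(1-\varepsilon)^T\big(\|u^\star-w^o\|-\delta\big)^2.$$

Since $\|u^\star\|^2\ge\Gamma\ge729/64>9$, we have $\|u^\star-w^o\|\ge\frac56\sqrt\Gamma$. As $25/432>1/20$, it suffices to take $\delta$ and then $\varepsilon$ small. □

## 5 Comparison with Batch Learning

In Theorem 1, a central processor that fitted an unlucky batch of pooled samples would also obtain huge weights. We now show that diffusion can have exponential peaks even when no such batch exists.

**Theorem 3 (Peaks without Bad Batches).** *For every power of two $M\ge16$, there are designs $\mathcal H_1,\mathcal H_2$ with the following properties.*

*(a) Under Assumptions 1 and 2 and condition (4), Algorithm 1 has $\limsup_iER(i)\ge(3/2)^{M/4}/M$ almost surely.*

*(b) For every finite list of samples with patterns in $\mathcal H_1\cup\mathcal H_2$ and labels $\pm1$, the minimum-norm least-squares fit has excess risk $O(M^2)$, with an absolute implied constant.*

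*Proof.* Write $M=8L$. Let $g_1,\dots,g_L$ be the rows of a Hadamard matrix of order $L$, and put $p_j=e_1\otimes g_j$ and $q_j=e_2\otimes g_j$ in $\mathbb R^{2L}$. Let $f_0,\dots,f_3$ be the rows of $\mathbf 1\mathbf 1^{\mathsf T}-2I_4$. For $0\le\beta\le3$, define

$$r_{j\beta}=\big((p_j+q_j)\otimes f_\beta\big)^{\mathsf T}w,\qquad z_{j\beta}=\big((p_j-q_j)\otimes f_\beta\big)^{\mathsf T}w.$$

These are orthogonal coordinates, with $\|w\|^2=M^{-1}\sum_j(\|r_j\|^2+\|z_j\|^2)$. Also define

$$s_j=\tfrac12(r_{j0}+z_{j0}),\qquad t_j=\tfrac12(r_{j0}-z_{j0}),\qquad z'_j=\tfrac12Hz_j,$$

where $H$ is a Hadamard matrix of order four whose row 0 is all ones. Identifying a pattern $h$ with the form $h^{\mathsf T}w$, and taking $j$ modulo $L$, set

$$\begin{aligned}
\mathcal H_1&=\{r_{j\beta},\ z'_{j\beta}:\ 0\le\beta\le3\},\\
\mathcal H_2&=\{r_{j\beta},\ z_{j\beta}:\ 1\le\beta\le3\}\cup\{t_j\pm s_{j+1}\}.
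\end{aligned}$$

The vector $\frac12\sum_{\beta'}H_{\beta\beta'}f_{\beta'}$ equals $\mathbf 1$ for $\beta=0$, and equals minus row $\beta$ of $H$ otherwise. The form $t_j\pm s_{j+1}$ corresponds to $(q_j\pm p_{j+1})\otimes f_0$. Thus all listed forms are patterns. Each set has $M$ mutually orthogonal elements and is a design.

*(a)* Call an affine subspace *usable* if projection onto it preserves attainability. The pattern $r_{11}$ belongs to both designs. By Lemma 1, any consistent system of pattern equations with right sides in $[-1,1]$ therefore defines a usable subspace, provided it includes $r_{11}=0$. We include this equation in every system below.

A nonempty intersection of two usable subspaces is usable. Indeed, alternating projections converge to the projection onto the intersection, and the attainable set is closed.

Let $V_j$ be spanned by the coordinate directions of $r_1,z_1,\dots,r_j,z_j$. We construct $u_j\in V_j$, with all $r$-coordinates zero and $t_j=(3/2)^{j-1}$, such that $U_j=u_j+V_j^\perp$ is usable. For $j=1$, impose $r_1=0$ and $z'_1=-\mathbf 1$. This gives $z_{10}=-2$ and $t_1=1$ when column 0 of $H$ is also all ones, as we may assume.

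Given $U_j$ with $j<L$, put $\tau=(3/2)^{j-1}$ and apply three projections.

1. Project onto $U_j\cap\{t_j-s_{j+1}=0,\ r_{j+1}=0,\ z'_{j+1,\beta}=0\text{ for }\beta=1,2,3\}$. This sets $z_{j+1}=2\tau(1,1,1,1)$.
2. Project onto $U_j\cap\{t_j+s_{j+1}=0,\ r_{j+1}=0\}$. This changes only $z_{j+1,0}$ and gives $z_{j+1}=2\tau(-1,1,1,1)$.
3. Project onto $\{z'_{j+1,0}=0\}$. This subtracts the mean of $z_{j+1}$ and gives $z_{j+1}=\tau(-3,1,1,1)$. Now $t_{j+1}=3\tau/2$.

The composition preserves attainability. It replaces the $V_{j+1}$-component of any input by a fixed vector $u_{j+1}$ and leaves the orthogonal component unchanged. It is therefore the projection onto $U_{j+1}$, which completes the induction.

In particular, $u_L$ is attainable, and

$$\|u_L\|^2\ge z_{L0}^2/M=4(9/4)^{L-1}/M\ge(3/2)^{M/4}/M.$$

Lemma 2 proves (a).

*(b)* First let $B\subseteq\mathcal H_1\cup\mathcal H_2$ be a basis of $\mathbb R^M$, and suppose that $|h^{\mathsf T}w|\le1$ for $h\in B$. We show that $\|w\|=O(M)$.

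For $\beta\ge1$, the coordinate $r_{j\beta}$ occurs in only one pattern. That pattern must belong to $B$, so $|r_{j\beta}|\le1$.

The coordinates $z_{j1},z_{j2},z_{j3}$ occur only in the seven patterns that depend on $z_j$ alone. Hence $B$ contains three or four of these patterns, and they determine $z_{j1},z_{j2},z_{j3}$ once $z_{j0}$ is given.

- If there are four, then $\|z_j\|=O(1)$, and in particular $s_j-t_j=O(1)$.
- If there are three, then $\|z_j\|=O(1+|z_{j0}|)$, and the three forms can be made zero for any value of $z_{j0}$.

The constants are absolute because the seven forms on $\mathbb R^4$ do not depend on $M$.

Now collect the forms $s_j+t_j$ and $t_j\pm s_{j+1}$ that belong to $B$, together with $s_j-t_j$ for every $j$ in the first case. All are $O(1)$ at $w$. They have no common nonzero root in the variables $(s,t)$, since such a root would extend to a nonzero vector annihilated by $B$.

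View these forms as signed edges on the $2L$ variables. Every component contains a cycle, possibly of two parallel edges, whose homogeneous equations force a variable to equal its negative. Otherwise that component would support a nonzero root. Summing with suitable signs around this cycle, and along paths to it, shows that all $s_j$ and $t_j$ are $O(L)$. Every coordinate $r_{j\beta},z_{j\beta}$ is then $O(L)$, so $\|w\|=O(M)$.

For a general list, we use a classical fact [15]. The least-squares solution of a system with full column rank is a convex combination of the solutions of its nonsingular square subsystems. Apply this inside the span $V$ of the observed patterns. Extend each subsystem to a basis $B$ as above, with zero right sides for the added patterns. Its solution in $V$ is the orthogonal projection of the extended solution, so it has norm $O(M)$. The fit therefore has norm $O(M)$ and excess risk $O(M^2)$. □

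These examples concern rare events when the data are independent: by (5), the probability of a peak at any given late time is very small. They also rely on the weights being unconstrained, as they are in [1]. Under Assumption 2, projecting each estimate onto the unit ball preserves (5) and restores (6). An isolated learner never needs this safeguard, while two cooperating learners do.

## References

[1] Z. J. Towfic, J. Chen, and A. H. Sayed. Distributed learning via diffusion adaptation with application to ensemble learning. In *Proc. ESANN*, Bruges, Belgium, 2012.

[2] Z. J. Towfic, J. Chen, and A. H. Sayed. On distributed online classification in the midst of concept drifts. arXiv:1301.0047, 2013.

[3] T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap (extended): The role of the topology in decentralized learning. arXiv:2301.02151, 2023.

[4] L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

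[5] A. Armacki and A. H. Sayed. High-probability convergence guarantees of decentralized SGD. arXiv:2510.06141, 2025.

[6] W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr., and R. R. Bitmead. Parameter drift in LMS adaptive filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 34(4):868–879, 1986.

[7] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26:229–235, 1970.

[8] R. Meshulam. On products of projections. *Discrete Mathematics*, 154:307–310, 1996.

[9] H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

[10] E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30(4):939–955, 2005.

[11] T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

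[12] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

[13] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

[14] S. Mou, J. Liu, and A. S. Morse. A distributed algorithm for solving a linear algebraic equation. *IEEE Transactions on Automatic Control*, 60(11):2863–2878, 2015.

[15] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.
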